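# Sharp Limits on Code Fluctuations and Encoder Smoothness in Predictive Coding Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive coding machine (PCM) trains an encoder by fitting its output to the iterates of accelerated proximal gradient (APG). The existing guarantee concerns accumulation points and leaves open whether the weights converge. We determine how much smoothness of the encoder this takes. On convex problems in $\mathbb R^p$ with a minimizer at distance $R$, we prove that APG makes $O_p(R^2/\sigma^2)$ fluctuations larger than $\sigma$. We construct smooth problems in $\mathbb R^3$ that attain this order. The APG codes always have finite 2-variation, yet they can have infinite $q$-variation for every $q<2$. We deduce that the weights converge if the encoder has a locally Lipschitz Jacobian with full row rank at some accumulation point, the learning rate is small enough, and the fitting errors satisfy $\sum_m m\|e_m\|<\infty$. No weaker modulus of continuity can replace the Lipschitz condition. For each such modulus we construct a well-conditioned encoder whose codes converge and whose weights oscillate forever, although every fit is exact.

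## Introduction

Sparse and low-rank codes are expensive to compute, so it is common to train an encoder that predicts them (Kavukcuoglu, Ranzato, and LeCun 2008; Gregor and LeCun 2010). The PCM of Li, Liu, and Fu (2018) does this with gradient descent guided by APG (GDgAPG). APG (Beck and Teboulle 2009) proposes the next code, and gradient descent moves the weights until the encoder produces it. Target-based surrogate methods use a similar alternation (Lavington et al. 2023).

Theorem 1 of Li, Liu, and Fu states that the weights are bounded and that their accumulation points are critical. It assumes a coercive objective and an encoder with a Lipschitz Jacobian. We ask how far this can be improved towards convergence of the weights. There are three obstacles.

First, convergence of the codes does not suffice. The APG iterates were recently shown to converge (Jang and Ryu 2025; Boţ, Fadili, and Nguyen 2025). However, when there are more weights than outputs, a closed loop of codes need not return the weights to their starting point. This drift is familiar from redundant robot arms (Klein and Huang 1983).

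Second, an argument by path length is unavailable. Without momentum, proximal gradient iterates have finite length in finite dimension (Daniilidis et al. 2015; Böhm and Daniilidis 2022). In contrast, Ryu (2026) gives a convex $C^1$ function on which the continuous-time model of APG has infinite length.

Third, Young integration can replace finite length by finite $q$-variation for some $q<2$ (Lyons 1994; Davie 2008). We will see that APG can fail this condition too.

In this paper we find the exact worst-case roughness of APG and use it to study the weights. The contributions are as follows.

- For solvable convex problems in finite dimension, we prove a quadratic bound on the number of fluctuations of APG. This is a quantitative strengthening of point convergence.
- We prove a matching lower bound in dimension three. It strengthens infinite length to infinite $q$-variation for all $q<2$, and it holds for the discrete algorithm on an objective with Lipschitz gradient.
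- With accurate fits, a small learning rate and a full-rank accumulation point, we show that a Lipschitz Jacobian makes the weights converge. Every weaker modulus admits a counterexample.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $t_+=\max\{t,0\}$. For a sequence $(x_m)$, the *fluctuation count* $N(\sigma)$ is the supremum of the number of pairs $k_1<l_1\le k_2<l_2\le\cdots$ with $\|x_{l_i}-x_{k_i}\|>\sigma$. The *$q$-variation* is the supremum of $\sum_i\|x_{k_{i+1}}-x_{k_i}\|^q$ over increasing index sequences. The constant $C$ may change from line to line.

## Predictive Coding Machine (PCM)

This section gives the model and the algorithm, and then states the upper bounds.

### Problem formulation

Let $f:\mathbb R^p\to\mathbb R$ be convex with $L$-Lipschitz gradient, and let $g$ be proper, convex and lower semicontinuous. We assume throughout that $F=f+g$ has a minimizer. The encoder is a $C^1$ map $d:\mathbb R^P\to\mathbb R^p$ from the weights to the codes of the training data. Its Jacobian is $J$. The PCM problem is

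$$\min_\theta\ \mathcal F(\theta)=F(d(\theta)).$$

### GD guided by APG (GDgAPG)

Fix a step $0<\alpha\le1/L$, a learning rate $\eta>0$ and initial weights $\theta_1$. Put $\beta_1=1$ and $z_0=\widetilde x_1=d(\theta_1)$. Iteration $m\ge1$ has three steps.

- **Step 1:** Compute the code $x_m=d(\theta_m)$.
- **Step 2:** Compute
$$z_m=\operatorname{prox}_{\alpha g}(x_m-\alpha\nabla f(x_m)),\qquad \beta_{m+1}=\frac{1+\sqrt{1+4\beta_m^2}}2,$$
$$\widetilde x_{m+1}=z_m+\frac{\beta_m-1}{\beta_{m+1}}(z_m-z_{m-1}).$$
- **Step 3:** Starting at $\theta_m$, run $t_m$ epochs of
$$\theta\leftarrow\theta-\eta J(\theta)^\top\big(d(\theta)-\widetilde x_{m+1}\big)$$
to obtain $\theta_{m+1}$. When $t_m=\infty$, take the limit.

The *fitting error* is $e_m=x_m-\widetilde x_m$. The fits are *exact* if every $e_m$ is zero. In that case the codes are the extrapolated points of ordinary APG.

**Remark 1.** Li, Liu, and Fu vary the learning rate and stop Step 3 by a relative test. We use a constant learning rate. Our upper bounds assume $\sum_m m\|e_m\|<\infty$, the usual condition for inexact APG (Schmidt, Le Roux, and Bach 2011), and we do not claim that their test implies it. Our counterexamples use exact fits.

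### Convergence Guarantee

All proofs are in the supplementary materials.

**Theorem 1.** *Suppose that $J$ is locally Lipschitz and $\sum_m m\|e_m\|<\infty$. Suppose that $(\theta_m)$ has an accumulation point $\widehat\theta$ at which $J$ has full row rank and $\eta\|J(\widehat\theta)\|^2<2$. Then $\theta_m\to\widehat\theta$, and $\widehat\theta$ is a global minimizer of $\mathcal F$.*

Theorem 1 rests on the following property of the codes.

**Theorem 2.** *Let $x^\star$ minimize $F$, and suppose that $R=\|x_1-x^\star\|+\sum_m\beta_m\|e_m\|$ is finite. Then*

$$\int_0^\infty\sigma N(\sigma)\,d\sigma\le C_pR^2,\tag{1}$$

*where $C_p$ depends only on $p$. Hence $N(\sigma)\le2C_pR^2/\sigma^2$, the 2-variation of the codes is at most $2C_pR^2$, and the codes converge to a minimizer of $F$.*

**Remark 2.** The bound (1) does not depend on $f$, $g$ or $L$. It resembles the jump inequalities for ergodic averages (Bourgain 1989). The proofs of point convergence compare the APG energy at two minimizers. We compare it at a minimizer and at future iterates, in the spirit of self-contracted curves (Daniilidis et al. 2015).

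## Lower Bounds and Counterexamples

In this section $g=0$, $\alpha=1$, $x_1=0$, and the fits are exact. We call $f$ *admissible* if it is convex and coercive, has a 1-Lipschitz gradient, and has a minimizer in the unit ball.

### Fluctuating Codes

**Theorem 3.** *Let $p=3$.*

*(a) There is an absolute constant $c_0>0$ such that, for every $\sigma\in(0,c_0)$, some admissible $f$ has $N(\sigma)\ge c_0/\sigma^2$.*

*(b) If $\chi(\sigma)\to\infty$ as $\sigma\downarrow0$, then a single admissible $f$ has*
$$\limsup_{\sigma\downarrow0}\chi(\sigma)\,\sigma^2N(\sigma)=\infty.$$
*Taking $\chi(\sigma)=\log(1/\sigma)$ gives codes with infinite $q$-variation for every $q\in[1,2)$.*

In the construction, two coordinates rotate in a nearly conical potential, where they lose very little energy. Ryu's example also uses rotation of this kind. We use the shrinking radius of the orbit as a clock, and spend the stored energy to drive the other coordinates around a prescribed loop. The energy required is proportional to the radius of the loop times its length.

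### Oscillating Weights

Write $\theta=(\zeta,a,b,c)\in\mathbb R^2\times\mathbb R^3$. We use an encoder with one nonlinear unit:

$$d(\theta)=\big(\zeta,\ a,\ b+s(c-a)\big)\in\mathbb R^4,\qquad s(0)=0.\tag{2}$$

**Theorem 4.** *Let $\omega$ be continuous, concave and increasing on $[0,\infty)$, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. Let $\eta\in(0,1]$. There are an admissible $f$ on $\mathbb R^4$ and a $C^1$ activation $s$ with the following properties.*

*(a) The singular values of $J$ lie in $[0.9,1.1]$ everywhere, and $\|J(\theta)-J(\theta')\|\le\omega(\|\theta-\theta'\|)$.*

*(b) GDgAPG with $\theta_1=0$ and $t_m=\infty$ fits every target exactly. Its codes converge to a minimizer. Its weights are bounded and do not converge.*

**Remark 3.** The example satisfies every hypothesis of Theorem 1 except the Lipschitz condition. Its Jacobian can be Hölder continuous of every order below one. To make $\mathcal F$ coercive as well, add $(\|\theta\|-R_0)_+^2$ to the first output, with $R_0$ larger than the norms of all inner iterates. The run is unchanged, and the modulus becomes at most $\omega(t)+2t$.

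**Remark 4.** The failure is caused by acceleration. If Step 2 sets $\widetilde x_{m+1}=z_m$, the codes have finite length (Böhm and Daniilidis 2022). By Lemma 1 below, the weights of the same encoder then converge for every admissible $f$.

## Conclusion

In every fixed dimension $p\ge3$, the worst-case number of small $\sigma$-fluctuations of APG has order $R^2/\sigma^2$. Under the accuracy, rank and learning-rate assumptions of Theorem 1, this is just enough for a PCM with a Lipschitz Jacobian to have convergent weights. The guarantee fails under every weaker modulus of continuity. Our examples are worst-case constructions, and we make no claim about ReLU encoders or typical training data.

## Supplementary Materials

Put $A_0=0$, $A_m=\beta_m^2$, $u_0=z_0$ and $u_m=z_{m-1}+\beta_m(z_m-z_{m-1})$. Then $A_m-A_{m-1}=\beta_m$ and $(m+1)/2\le\beta_m\le m$. Step 2 gives

$$A_mz_m=A_{m-1}z_{m-1}+\beta_mu_m,\qquad \widetilde x_m=z_{m-1}+\frac{u_{m-1}-z_{m-1}}{\beta_m},\qquad u_m=u_{m-1}+\beta_m(z_m-\widetilde x_m).\tag{3}$$

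### Proof of Theorem 2

The case $R=0$ is trivial. Normalize so that $x^\star=0$, $F(0)=0$ and $R=1$. Constants in this proof depend only on $p$.

**Step 1: Energy inequalities.** For $w\in\operatorname{dom}F$, let

$$E_m(w)=2\alpha A_m(F(z_m)-F(w))+\|u_m-w\|^2,$$

with the first term absent when $m=0$. For every $v$, the proximal gradient step satisfies

$$2\alpha(F(z_m)-F(v))\le\|x_m-v\|^2-\|z_m-v\|^2$$

(Beck and Teboulle 2009, Lemma 2.3). Take $v=(1-1/\beta_m)z_{m-1}+w/\beta_m$, use convexity of $F$, and multiply by $A_m$. This gives

$$E_m(w)\le E_{m-1}(w)+\|u_{m-1}+\beta_me_m-w\|^2-\|u_{m-1}-w\|^2.\tag{4}$$

Induction with $w=0$ yields $\sqrt{E_m(0)}\le\sqrt{E_{m-1}(0)}+\beta_m\|e_m\|\le1$. Thus $u_m$, $z_m$ and $u_{m-1}+\beta_me_m$ lie in the unit ball, and $2\alpha F(z_m)\le1/A_m$.

For $m\ge2$ we have $\|z_m-z_{m-1}\|\le2/\beta_m\le2\log(A_m/A_{m-1})$. Hence, for $1\le k\le l$,

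$$\sum_{k\le m<l}\|z_{m+1}-z_m\|\le2\log(A_l/A_k).\tag{5}$$

Let $H_m=E_m(0)+4\sum_{i>m}\beta_i\|e_i\|\in[0,5]$. By (4), the sequence

$$H_m-2\alpha A_mF(w)-2\langle u_m,w\rangle$$

is nonincreasing whenever $\|w\|\le1$. In particular, $H_m$ is nonincreasing.

Denote by a bar the running mean with weights $\beta_1,\dots,\beta_m$. Running means preserve monotonicity, and $\bar u_m=z_m$ by (3). Therefore

$$-2\langle z_{m+1}-z_m,w\rangle\le(\bar H_m-\bar H_{m+1})+2\alpha F(w)(\bar A_{m+1}-\bar A_m).$$

The right side is nonnegative. Take $w=z_i$ with $i\ge1$, use $|t|=t+2(-t)_+$, and sum:

$$\sum_{k\le m<l}|\langle z_{m+1}-z_m,z_i\rangle|\le\langle z_l-z_k,z_i\rangle+\bar H_k-\bar H_l+\frac{A_l}{A_i}.\tag{6}$$

**Step 2: Bases of future iterates.** Fix a horizon $M$. For $1\le m\le M$, put

$$h_m(v)=\max_{m\le i\le M}|\langle z_i,v\rangle|.$$

Let $V_j(m)\le1$ be the largest $j$-dimensional volume of a parallelepiped spanned by $j$ of the vectors $z_m,\dots,z_M$. It is nonincreasing in $m$. Set $V_0=1$, $V_{p+1}=0$ and $\rho_j=V_j/V_{j-1}$, with $\rho_j=0$ when $V_j=0$.

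The product of the heights of a parallelepiped is at most its volume. Hence $V_{j+1}^j\le V_j^{j+1}$, and so $\rho_{j+1}\le V_{j+1}^{1/(j+1)}$.

Suppose that $m\le l$ and $V_j(l)\ge V_j(m)/2>0$. Let $w_1,\dots,w_j$ attain $V_j(l)$. Every $w\in\{z_m,\dots,z_M\}$ then has an orthogonal decomposition

$$w=\sum_i\lambda_iw_i+w^\perp,\qquad|\lambda_i|\le2,\qquad\|w^\perp\|\le2\rho_{j+1}(m).\tag{7}$$

Indeed, replacing $w_i$ by $w$ shows that $|\lambda_i|V_j(l)\le V_j(m)$. Adjoining $w$ shows that $\|w^\perp\|V_j(l)\le V_{j+1}(m)$. This is the usual argument for barycentric spanners (Awerbuch and Kleinberg 2008).

**Step 3: A weighted length bound.** We claim that

$$\sum_{m<M}h_m(z_{m+1}-z_m)\le C.\tag{8}$$

For $\mathcal P\subseteq\{1,\dots,M\}$, call a pair $(m,m')$ of consecutive elements an *edge*. Summing over edges, define

$$W(\mathcal P)=\sum h_m(z_{m'}-z_m),\qquad S_j(\mathcal P)=\sum V_j(m)^{1/j}\|z_{m'}-z_m\|.$$

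Start with $\mathcal P_p=\{1,\dots,M\}$, for which $S_{p+1}(\mathcal P_p)=0$. For $j=p,\dots,1$ we obtain $\mathcal P_{j-1}$ from $\mathcal P_j$ as follows. Consider each nonempty interval

$$I_n=\{m:2^{-n-1}<V_j(m)\le2^{-n}\},\qquad n\ge0,$$

and let $i_n$ be its last element. Call $m\in I_n$ *early* if $A_m\le2^{-n}A_{i_n}$. If $\mathcal P_j\cap I_n$ has early elements, let $k_n$ and $l_n$ be the first and last of them, and delete the elements strictly between these two.

Among the new edges that start in $I_n$, all but at most three join two elements of $I_n$ that are not early. By (5), the new edges starting in $I_n$ have total length at most $6+2n$. Thus

$$S_j(\mathcal P_{j-1})\le\sum_{n\ge0}2^{-n/j}(6+2n)\le C.$$

Now let $w_1,\dots,w_j$ attain $V_j(i_n)$. For $m\in I_n$, (7) gives

$$h_m(v)\le2\sum_i|\langle w_i,v\rangle|+2V_{j+1}(m)^{1/(j+1)}\|v\|.$$

Each $w_i$ is an iterate of index at least $i_n$. By (6), the sum of $|\langle w_i,z_{m'}-z_m\rangle|$ over the old edges between $k_n$ and $l_n$ is at most

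$$h_{k_n}(z_{l_n}-z_{k_n})+\bar H_{k_n}-\bar H_{l_n}+2^{-n}.$$

All other edges are unchanged. Summing over $n$ yields

$$W(\mathcal P_j)\le2p\,\big(W(\mathcal P_{j-1})+7\big)+2S_{j+1}(\mathcal P_j).$$

Since $W(\mathcal P_0)\le S_1(\mathcal P_0)\le C$, induction proves (8).

**Step 4: Counting fluctuations.** Fix $\sigma\in(0,2)$ and a family of nonoverlapping pairs $1\le k<l\le M$ with $\|z_l-z_k\|>\sigma$. Each pair has $\rho_1(k)>\sigma/2$. Let $j\ge1$ be the first index with $\rho_{j+1}(k)\le\sigma/8$. Then $V_j(k)>(\sigma/8)^p$. By monotonicity of the volumes, at most $C\log(8/\sigma)$ pairs have $V_j(l)<V_j(k)/2$.

Consider any other pair, and let $w_1,\dots,w_j$ attain $V_j(l)$. Let $v$ be the projection of $z_l-z_k$ onto their span. By (7), $\|v\|\ge\sigma/2$. Replacing $w_i$ by $v$ shows that the coefficients of $v$ in this basis are at most $\|v\|/\rho_j(l)$ in absolute value. Since $\|v\|^2=\langle v,z_l-z_k\rangle$, it follows that

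$$\sigma/2\le p\,h_l(z_l-z_k)/\rho_j(l).$$

For $k\le m\le l$, monotonicity gives $\sigma/16<\rho_j(k)/2\le\rho_j(m)\le2\rho_j(l)$. Therefore

$$\sigma\le4p\sum_{k\le m<l}h_m(z_{m+1}-z_m)\sum_{i:\,16\rho_i(m)>\sigma}\frac1{\rho_i(m)}.$$

Sum over the pairs and integrate in $\sigma$. The innermost sum has integral at most $16p$. By (8), and then monotone convergence as $M\to\infty$, the fluctuation count $N_z$ of $(z_m)_{m\ge1}$ satisfies $\int\sigma N_z(\sigma)\,d\sigma\le C$.

Finally, (3) gives $\|x_m\|\le2$ and $\|x_{m+1}-z_m\|\le3/\beta_{m+1}\le6/m$. Hence $N(\sigma)\le N_z(\sigma/2)+C/\sigma$ for $\sigma<4$, and $N(\sigma)=0$ otherwise. This proves (1).

The pointwise bound follows because $N$ is nonincreasing. The variation bound follows from $\sum_i\delta_i^2=2\int\sigma\,\#\{i:\delta_i>\sigma\}\,d\sigma$. As every $N(\sigma)$ is finite, the codes are Cauchy. Their limit is also the limit of $z_m$, so it minimizes $F$ by lower semicontinuity. ∎

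### Proof of Theorem 1

Write $J^+=J^\top(JJ^\top)^{-1}$ and $\Delta_m=x_{m+1}-x_m$.

**Lemma 1.** *Suppose that $J$ is bounded on a convex set $\Omega$ and that*

$$\|I-\eta J(\theta')J(\theta)^\top\|\le\kappa<1\qquad(\theta,\theta'\in\Omega).\tag{9}$$

*There is a constant $C$ such that, whenever $\Omega$ contains the ball of radius $C\|\widetilde x_{m+1}-x_m\|$ about $\theta_m$, each epoch of Step 3 contracts the residual by the factor $\kappa$, and all inner iterates lie within $C\|\Delta_m\|$ of $\theta_m$. If $J$ is also Lipschitz on $\Omega$, then*

$$\|\theta_{m+1}-\theta_m-J^+(\theta_m)\Delta_m\|\le C'\|\Delta_m\|^2.\tag{10}$$

*Proof.* Let $\theta^i$ be the inner iterates and $r_i=d(\theta^i)-\widetilde x_{m+1}$. Then $r_{i+1}=(I-\eta\bar JJ(\theta^i)^\top)r_i$, where $\bar J$ is the mean of $J$ along the step. By induction the iterates stay in the ball and $\|r_{i+1}\|\le\kappa\|r_i\|$. Hence

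$$(1-\kappa)\sum_{i<t_m}\|r_i\|\le\|r_0\|-\|r_{t_m}\|\le\|\Delta_m\|,$$

which bounds the distance travelled.

If $J$ is Lipschitz, it follows that $\theta_{m+1}-\theta_m=J(\theta_m)^\top v+O(\|\Delta_m\|^2)$ for some $v$. Also $\Delta_m=J(\theta_m)(\theta_{m+1}-\theta_m)+O(\|\Delta_m\|^2)$. The identity $J^+JJ^\top=J^\top$ gives (10). ∎

**Lemma 2.** *Let $J^+$ be any bounded Lipschitz matrix function on $\mathbb R^P$. Suppose that (10) holds for $k\le m<l$, and that $x_k,\dots,x_l$ lie within distance $D\le1$ of $x_k$. If $N_{k,l}$ is the fluctuation count of these codes, then*

$$\|\theta_l-\theta_k\|\le C\Big(D+\int_0^\infty\sigma N_{k,l}(\sigma)\,d\sigma\Big),$$

*with $C$ independent of $k$ and $l$.*

*Proof.* We may assume $D>0$. For each $\sigma_n=2^{-n}D$, maintain an anchor $o_n$, initially $x_k$. Reset it to the current code whenever that code is farther than $\sigma_n$ from it. Anchor $n$ is reset at most $N_{k,l}(\sigma_n)$ times, and anchor $0$ is never reset. Choose $n_0$ so that $\sigma_{n_0}$ is smaller than every nonzero $\|\Delta_m\|$ with $k\le m<l$. Then $o_{n_0}$ always equals the current code.

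Let $T_v(\theta)=\theta+J^+(\theta)v$, which is $(1+C\|v\|)$-Lipschitz. Using the anchors at time $m$, define

$$\vartheta_m=T_{o_0-o_1}\circ T_{o_1-o_2}\circ\cdots\circ T_{o_{n_0-1}-o_{n_0}}(\theta_m).$$

Then $\vartheta_k=\theta_k$ and $\|\vartheta_l-\theta_l\|\le CD$.

If no anchor is reset between times $m$ and $m+1$, then $\vartheta_{m+1}=\vartheta_m$. Otherwise let $n\ge1$ be the smallest index that is reset. Both $x_m$ and $x_{m+1}$ lie within $2\sigma_n$ of the unchanged anchor $o_{n-1}$.

The displacements in the maps that lead from $o_{n_0}$ to $o_{n-1}$ have total norm $O(\sigma_n)$. At time $m$ these maps therefore produce

$$\theta_m+J^+(\theta_m)(o_{n-1}-x_m)+O(\sigma_n^2).$$

The same formula holds at time $m+1$. By (10), the two results differ by $O(\sigma_n^2)$. The remaining maps are the same at both times, and their composition is $e^{CD}$-Lipschitz. Hence

$$\|\vartheta_l-\vartheta_k\|\le C\sum_n\sigma_n^2N_{k,l}(\sigma_n)\le C\int_0^\infty\sigma N_{k,l}(\sigma)\,d\sigma.\qquad∎$$

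We now prove Theorem 1. The hypotheses give a closed ball $\Omega$ about $\widehat\theta$ on which (9) holds and both $J$ and $J^+$ are Lipschitz. Extend $J^+$ to $\mathbb R^P$ by composing it with the projection onto $\Omega$.

By Theorem 2 the codes converge, so $\|\widetilde x_{m+1}-x_m\|\to0$. By (1) and dominated convergence, the bound in Lemma 2 is at most some $\varepsilon_k\to0$, uniformly in $l$.

Choose $k$ large with $\theta_k$ close to $\widehat\theta$. Induction on $l$, using Lemmas 1 and 2, shows that all later weights stay in the ball of half the radius of $\Omega$ and satisfy $\|\theta_l-\theta_k\|\le\varepsilon_k$. Letting $k\to\infty$ along a subsequence that tends to $\widehat\theta$ gives $\theta_m\to\widehat\theta$. Finally, $d(\widehat\theta)=\lim x_m$ minimizes $F$. ∎

### Driving APG Around a Loop

Write points of $\mathbb R^p$ as $(\xi,y)\in\mathbb C\times\mathbb R^{p-2}$. The *flow* of a function $G$ from $X_0$ is the solution of

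$$U(\tau)=X_0-\int_0^\tau\nabla G(X),\qquad X(\tau)=\frac1\tau\int_0^\tau U.\tag{11}$$

Thus $(\tau X)''=-\nabla G(X)$. This is the equation of Su, Boyd, and Candès (2016) in the time $\tau=t^2/4$. When $\nabla G$ is Lipschitz, Picard iteration gives a unique solution.

We use the extension theorem of Azagra and Mudarra (2017). Suppose that an arbitrary family of points $X_i$, values $\psi_i$ and vectors $v_i$ satisfies, for some $M>0$ and all $i,j$,

$$\psi_i-\psi_j-\langle v_j,X_i-X_j\rangle\ge\frac1{2M}\|v_i-v_j\|^2.\tag{12}$$

Then some convex function with Lipschitz gradient has value $\psi_i$ and gradient $v_i$ at each $X_i$. If the $v_i$ are bounded, infimal convolution with a large multiple of the norm makes the gradient bounded and preserves these properties.

**Lemma 3.** *Let $\gamma:\mathbb R\to\mathbb R^{p-2}$ be a nonzero $C^\infty$ curve that vanishes outside $(0,1)$, with $\|\gamma\|_\infty\|\gamma'\|_\infty\le10^{-4}$. There are a point $X_0$, a time $\tau_*$, and convex functions $G_\delta\ge0$ with the following properties.*

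*(a) Each $\nabla G_\delta$ is Lipschitz, and these gradients are bounded uniformly in $\delta$.*

*(b) As $\delta\downarrow0$, the flows from $X_0$ converge uniformly on $[0,\tau_*]$ to paths $X,U$ that stay within distance $6$ of $X_0$.*

*(c) The $y$-part of $X$ traverses $\gamma$ once, and the $y$-part of $U(\tau_*)$ is zero.*

*(d) For small $\delta$, $G_\delta$ vanishes on fixed neighborhoods of $X(\tau_*)$ and $U(\tau_*)$.*

*Proof.* **Step 1: The orbit.** Let $\epsilon>0$ be sufficiently small and put $T=e^{1/\epsilon}$. For $\tau\ge1/4$, define

$$\varrho=\tau^\epsilon+\frac{\tau^{2/3}}T,\qquad r=\frac\varrho\tau,\qquad\varphi=\int_1^\tau\frac1{2\varrho^2},\qquad\xi=re^{i\varphi},\qquad y=\gamma(\epsilon\log\tau).$$

Differentiation gives $-(\tau\xi)''=\mu e^{i\varphi}$ and $-(\tau y)''=\nu$, where

$$\mu=\frac1{4\varrho^3}-\varrho'',\qquad\nu=-\frac{\epsilon\gamma'+\epsilon^2\gamma''}\tau.$$

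Since $\varrho'>0$, $\varrho''<0$ and $\varrho'''>0$, we have $\mu>0$ and $\mu'<0$. Also $r'<0$ and $r\to0$.

As $\tau\to\infty$, the ratio $|(\tau\xi)'|/r=|\varrho'+i/(2\varrho)|/r$ tends to $2/3$. Choose $\tau_1>T$ where it is below one, and set $U_1=((\tau\xi)'(\tau_1),0)$. Define $\tau_2>\tau_1$ by $r(\tau_2)=\|U_1\|$.

**Step 2: A convex potential for the orbit.** Let $\psi(\tau)=\int_1^\tau(\mu r'+\langle\nu,y'\rangle)$ and

$$D(t,\tau)=\psi(t)-\psi(\tau)-\mu(\tau)(r(t)-r(\tau))-\langle\nu(\tau),y(t)-y(\tau)\rangle.$$

Differentiating in $\tau$ shows that

$$D(t,\tau)=\int_\tau^t\Big[\mu'(v)(r(t)-r(v))+\langle\nu'(v),y(t)-y(v)\rangle\Big]dv.\tag{13}$$

We claim that the second term in the bracket is at most half the first in absolute value. Outside $[1,T]$ it vanishes. For $v\in[1,T]$ we have $\varrho\le4$, $\varrho'\ge\epsilon/v$ and $\nu'=(\epsilon\gamma'-\epsilon^3\gamma''')/v^2$. Put $\Lambda=\min\{1,|\log(t/v)|\}$. For small $\epsilon$,

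$$|\mu'(v)|\ge\frac\epsilon{400v},\qquad|r(t)-r(v)|\ge|t^{\epsilon-1}-v^{\epsilon-1}|\ge\frac\Lambda{2v},$$

$$\|\nu'(v)\|\le\frac{2\epsilon\|\gamma'\|_\infty}{v^2},\qquad\|y(t)-y(v)\|\le2\|\gamma\|_\infty\Lambda.$$

The claim follows from $\|\gamma\|_\infty\|\gamma'\|_\infty\le10^{-4}$. On $[1/4,\tau_2]$, both $\mu'$ and $r'$ are negative and bounded away from zero. So (13) gives $D(t,\tau)\ge c_1(t-\tau)^2$ there, for some $c_1>0$.

For every $\tau\in[1/4,\tau_2]$ and every angle $\phi$, assign to the point $(r(\tau)e^{i\phi},y(\tau))$ the value $\psi(\tau)$ and the vector $(\mu(\tau)e^{i\phi},\nu(\tau))$. For the parameters $(t,\phi')$ and $(\tau,\phi)$, the left side of (12) is

$$D(t,\tau)+\tfrac12\mu(\tau)r(t)|e^{i\phi'}-e^{i\phi}|^2.$$

The assigned vectors are Lipschitz in $(\tau,e^{i\phi})$, so (12) holds. Let $\Phi$ be a convex extension with bounded Lipschitz gradient. On $[1,\tau_1]$, the path $X=(\xi,y)$ solves $(\tau X)''=-\nabla\Phi(X)$.

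**Step 3: Starting and stopping.** Extend $X$ by

$$X(\tau)=X(1)+(\tau-1)X'(1)\quad(0\le\tau\le1),\qquad X(\tau)=U_1+\frac{\tau_1}\tau\big(X(\tau_1)-U_1\big)\quad(\tau\ge\tau_1).$$

This path is $C^1$. Put $X_0=X(0)$, $U=(\tau X)'$ and $\tau_*=\tau_1+1$. Both $X$ and $U$ have norm at most $3$, and (c) holds. Define

$$\ell(x)=\psi(1)-2\langle X'(1),x-X(1)\rangle,\qquad G=\max\{\ell,\Phi,\psi(\tau_1)\}-\psi(\tau_1).$$

The three parts of $X$ solve the flow equations of $\ell$, $\Phi$ and the constant, respectively. We check that the appropriate function is strictly largest inside each part. As $\epsilon\downarrow0$, we have $r(1)\to1$, $r(1/4)\to4$, $\xi'(1)\to-1+i/2$, and $\mu\to1/4$ uniformly on $[1/4,1]$.

- For $\tau<1$, the path has $y=0$ and lies in the annulus $r(1)\le|\xi|\le r(1/4)$. There $\Phi$ is radial with slope at most $\mu(1/4)$. Hence $\ell-\Phi\ge(1-\tau)|\xi'(1)|\big(2|\xi'(1)|-\mu(1/4)\big)>0$. This also shows that the crossing at $\tau=1$ is transversal.

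- Consider a data point with parameter $\tau>1$, and put $\Delta=r(1)-r(\tau)$. Since $D(\tau,1)\ge0$, we have $\Phi\ge\psi(1)-\mu(1)\Delta$ there. If $\operatorname{Im}\xi\ge0$ or $r(\tau)\le r(1)/2$, then $-\operatorname{Im}\xi\le\Delta$, and so $\ell\le\psi(1)-\Delta/2<\Phi$. The orbit meets the first condition for $\tau\le7$ and the second for $\tau\ge7$. The point $U_1$ meets the second.

- For $1\le\tau<\tau_1$, the inequality $D(\tau,\tau_1)\ge0$ gives $\psi(\tau)>\psi(\tau_1)$. Also $\psi'(\tau_1)<0$, so the crossing at $\tau_1$ is transversal.

- We have $\ell(U_1)<\Phi(U_1)=\psi(\tau_2)<\psi(\tau_1)$. By convexity, the constant is strictly largest on the segment $(X(\tau_1),U_1]$.

**Step 4: Smoothing.** Obtain $G_\delta$ by mollifying the function $\max$ on $\mathbb R^3$ with a symmetric kernel supported in $[-\delta,\delta]^3$. Then $G_\delta$ is convex and nonnegative, and (a) holds. It equals $G$ wherever one argument leads the others by $2\delta$, which gives (d).

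By (a), the flows of $G_\delta$ are equicontinuous. Any limit has a $C^1$ position for $\tau>0$, and it solves the flow equation wherever the maximum is attained only once. It therefore agrees with $(X,U)$ up to $\tau=1$. By transversality it then enters the region where $\Phi$ is strictly largest. Uniqueness for the equation of $\Phi$ gives agreement up to $\tau_1$, and the same argument applies at $\tau_1$. This proves (b). ∎

We now return to APG with $g=0$, $\alpha=1$, $x_1=0$ and exact fits. Call a convex $f\ge0$ *settled* if $\nabla f$ has Lipschitz constant below one and, for some $m$, both $z_m$ and $u_m$ lie in the interior of $\{f=0\}$. By (3), the later codes then move monotonically along a segment to $x_\infty=u_m$. In particular, the codes have finite length.

A *loop* is a closed curve in $\mathbb R^{p-2}$ that starts at $0$ and consists of finitely many smooth regular arcs. Its *radius* is its largest distance from $0$.

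**Lemma 4.** *For each settled $f$ there is a budget $B>0$ with the following property. Let $\Gamma$ be a loop whose radius times length is at most $B$. Then there are convex functions $\phi_k\ge0$ and indices $m_k\to\infty$ such that each $f+\phi_k$ is settled and its codes $x_m^k$ satisfy the following as $k\to\infty$.*

*(a) $\|\nabla\phi_k\|_\infty+\operatorname{Lip}(\nabla\phi_k)\to0$ and $\sum_{m\le m_k}\|x_m^k-x_m\|\to0$.*

*(b) The polygons through the $y$-parts of $x_m^k-x_\infty$, $m\ge m_k$, have bounded lengths, and their longest edges tend to zero. After parametrization they converge uniformly to $\Gamma$.*

*Proof.* Choose $h>0$ so that $f$ vanishes on the ball of radius $7h$ about $x_\infty$, and put $B=h^2/20000$. By slowing down at the corners, parametrize $\Gamma$ as $h\gamma$, where $\gamma$ is $C^\infty$ and vanishes outside $(0,1)$, and the speed is at most twice the length of $\Gamma$. Then Lemma 3 applies. The flow of

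$$\widetilde G_\delta(x)=h^2G_\delta\big(X_0+(x-x_\infty)/h\big)$$

from $x_\infty$ is a translated copy of the flow of $G_\delta$, scaled by $h$. For small $\delta$ it stays strictly inside the ball.

Fix such a $\delta$, run APG on $f+\lambda\widetilde G_\delta$, and let $\lambda\downarrow0$. Put $\tau_m=\lambda A_m$. Each fixed iterate converges to the corresponding iterate for $f$. We may therefore let $m_0=m_0(\lambda)\to\infty$ so slowly that $\tau_{m_0}\to0$, both $z_{m_0}$ and $u_{m_0}$ tend to $x_\infty$, and the sum in (a) up to $m_0$ tends to zero.

For $m>m_0$, as long as the iterates remain in the ball, (3) reads

$$u_m=u_{m-1}-(\tau_m-\tau_{m-1})\nabla\widetilde G_\delta(x_m),\qquad\tau_mz_m=\tau_{m-1}z_{m-1}+(\tau_m-\tau_{m-1})u_m,$$

and $x_m=z_m+O(\lambda)$. This is an Euler scheme for (11), with mesh $O(\sqrt\lambda)$ on $[0,\tau_*]$. The error in $z_m$ is a convex combination of its initial error and the errors in $u_i$, $i\le m$, plus $O(\sqrt\lambda)$. Gronwall's inequality gives uniform convergence to the flow. In particular, the iterates do remain in the ball.

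To bound the lengths, put $v_m=\tau_m(u_m-z_m)$. Then

$$v_m=v_{m-1}+\tau_{m-1}(u_m-u_{m-1}),\qquad z_m-z_{m-1}=\big(\tau_{m-1}^{-1}-\tau_m^{-1}\big)v_m.$$

Thus $\|v_m\|\le\|v_{m_0}\|+C\tau_m^2$, where $C$ is the gradient bound, which is independent of $\delta$. Since $\tau_m\le3\tau_{m-1}$, the length of $(z_m)$ from $m_0$ up to time $\tau_*$ is at most $\|u_{m_0}-z_{m_0}\|+3C\tau_*$. There are $O(\lambda^{-1/2})$ steps, so passing from $z_m$ to $x_m$ adds only $O(\sqrt\lambda)$.

At the last index with $\tau_m\le\tau_*$, Lemma 3(d) shows that the new objective is settled. By Lemma 3(c), the $y$-part of the remaining segment has length tending to zero as first $\lambda\downarrow0$ and then $\delta\downarrow0$. Take $\delta_k\to0$ and $\phi_k=\lambda_k\widetilde G_{\delta_k}$, with each $\lambda_k$ sufficiently small. ∎

### Proof of Theorem 3

The function $f_0(x)=\frac14(\|x\|-1)_+^2$ is settled. Given any settled function with budget $B$, consider the loop in $\mathbb R$ that travels from $0$ to $2\sigma$ and back $\lfloor B/(8\sigma^2)\rfloor$ times. Its radius times length is at most $B$. For $\sigma^2\le B/8$, Lemma 4 gives an arbitrarily small settled perturbation with

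$$N(\sigma)\ge B/(8\sigma^2).\tag{14}$$

Applying this to $f_0$ proves (a).

For (b), apply the construction repeatedly to obtain settled functions $f_0\le f_1\le\cdots$. At stage $n$, choose $\sigma_n\le1/n$ so small that (14) gives $\chi(\sigma_n)\sigma_n^2N(\sigma_n)>n$. This fact is witnessed by finitely many strict inequalities between codes. It therefore survives every sufficiently small uniform change of the gradient. Choose all later increments small enough to preserve it, and so that their gradients have summable uniform norms.

The zero sets of the $f_n$ are nested, nonempty compact subsets of the unit ball, so they share a point. Hence $f_n$ converges, locally uniformly together with its gradient, to an admissible function. This function satisfies (b). The last assertion follows because the $q$-variation is at least $\sigma^qN(\sigma)$. ∎

### Proof of Theorem 4

**Step 1: The training map.** All activations below satisfy $\|s'\|_\infty\le1/20$. The Jacobian of (2) is then within $0.08$ of a coordinate projection. This gives the singular value bounds, and it gives (9) on all of $\mathbb R^5$ with $\kappa=1-0.8\eta$.

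By Lemma 1, the fits are exact and $\|\theta_{m+1}-\theta_m\|\le C\|\Delta_m\|$, uniformly in $s$. In particular, the codes do not depend on $s$. The inner iterations converge at a uniform geometric rate, so each $\theta_m$ depends continuously on $\nabla f$ and $s'$ in the uniform norm. If $f$ is settled, its codes have finite length. The weights then converge, and their continuity in $s'$ is uniform in $m$.

The block $\zeta$ trains independently, so we consider only the map $(a,b,c)\mapsto y$. The *lift* of a curve $y(t)$ is the solution of $\dot\theta=J^+(\theta)\dot y$. It is unique when $s'$ is Lipschitz. A path of weights is the lift of its codes exactly when it is orthogonal to $\ker J$, that is, when

$$\dot c=s'(c-a)\,\dot b.\tag{15}$$

**Step 2: A short loop with a large drift.** Let $s_0$ be smooth, and set

$$s(t)=s_0(t)+K\rho^2\sin(t/\rho),\qquad K\ge\pi\|s_0''\|_\infty,\qquad K\rho\le1.\tag{16}$$

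Two kinds of straight motion satisfy (15). We may change $a$ alone. We may also change $b$ by any amount $h$ while changing both $a$ and $c$ by $hs'(c-a)$, which keeps $c-a$ fixed. From any starting point, perform the following cycle.

1. Change $a$ until $c-a$ is a nearest multiple $\phi$ of $2\pi\rho$.
2. Increase $b$ by $\rho$, keeping $c-a$ fixed.
3. Change $a$ until $c-a=\phi+\pi\rho$.
4. Decrease $b$ by $\rho$, keeping $c-a$ fixed.
5. Return $a$ to its starting value.

This restores $a$ and $b$, and it increases $c$ by

$$\Delta=\rho\big(s'(\phi)-s'(\phi+\pi\rho)\big)\in[K\rho^2,3K\rho^2].$$

The code now differs from its starting value by at most $\Delta/20$. Close the gap with a straight segment of codes. Its lift changes $c$ by at most $\Delta/10$.

We obtain a loop of codes that increases $c$ by at least $K\rho^2/2$. The loop and its lift have length at most $C\rho$, with $C$ absolute. Reversing the signs in moves 2 and 4 decreases $c$ instead.

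By repeating the cycle, we can move $c$ from any value in $(-2,2)$ to beyond either $1$ or $-1$. For small $\rho$ this takes $O(1/(K\rho^2))$ cycles, and $c$ stays within $C\rho$ of the interval between its initial value and the target. The whole loop has

$$\text{radius}\times\text{length}\le C\rho\cdot\frac C{K\rho}=\frac{C^2}K.\tag{17}$$

**Step 3: Induction.** Start from $f_0$ as in the proof of Theorem 3 and from the zero activation, so that all weights are zero. We construct settled $f_n$ and smooth $s_n$, with $s_n''$ bounded and $\|s_n'\|_\infty<1/20$, whose run satisfies

$$\sup_m|c_m|<2,\qquad(-1)^n\lim_mc_m>1\quad(n\ge1).\tag{18}$$

Given stage $n-1$, let $B$ be the budget of $f_{n-1}$. Choose $K\ge\pi\|s_{n-1}''\|_\infty$ so large that (17) is at most $B$. Define $s_n$ from $s_{n-1}$ by (16), with $\rho$ so small that

$$3K\rho\le2^{-n}\omega(\rho).\tag{19}$$

This is possible because $\omega(\rho)/\rho\to\infty$. As $\rho\downarrow0$, the weights for $(f_{n-1},s_n)$ converge uniformly to those for $(f_{n-1},s_{n-1})$. Let $\theta_\infty$ be the limit of the weights for $(f_{n-1},s_n)$. For small $\rho$, Step 2 gives a loop $\Gamma$ within the budget whose lift from $\theta_\infty$ keeps $|c|<2$ and ends with $(-1)^nc>1$.

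Apply Lemma 4 to $\Gamma$, and let $\theta^k_m$ be the weights for $(f_{n-1}+\phi_k,s_n)$. Part (a), the finite length of the old codes, and Step 1 give

$$\max_{m\le m_k}\|\theta_m^k-\theta_m\|\to0,$$

where $\theta_m$ are the weights for $(f_{n-1},s_n)$. In particular, $\theta_{m_k}^k\to\theta_\infty$.

For $m\ge m_k$, we claim that the polygons of the weights $(a,b,c)$ converge uniformly to the lift of $\Gamma$. By part (b) and Step 1, the polygons of codes and weights have uniformly Lipschitz parametrizations on a common compact interval. Since $s_n'$ is Lipschitz, (10) applies. Its errors sum to at most a constant times the length times the longest edge, which tends to zero. Along any uniformly convergent subsequence, the code velocities converge weakly and $J^+(\theta)$ converges uniformly. The limit therefore solves the lifting equation, and uniqueness proves the claim.

Thus $f_n=f_{n-1}+\phi_k$ satisfies (18) for all large $k$.

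**Step 4: The limit.** After stage $n$, fix $M_n\ge n$ with $(-1)^nc_{M_n}>1$. This inequality, and the inequalities $|c_m|<2$ for $m\le M_n$, survive sufficiently small uniform changes of $\nabla f$ and $s'$. Choose all later increments small enough to preserve them and to be summable.

As in the proof of Theorem 3, $f_n$ converges to an admissible $f$. Also $s_n$ converges to a $C^1$ function $s$ with $\|s'\|_\infty\le1/20$.

The $n$th increment of $s$ contributes at most $3K\min\{t,\rho\}$ to the modulus of continuity of $J$ at $t$. By (19), and because $\omega$ is concave and increasing, this is at most $2^{-n}\omega(t)$. Summing over $n$ proves (a).

In the limiting run, $|c_m|<2$ for all $m$, while each of $c_m>1$ and $c_m<-1$ occurs infinitely often. The codes converge to a minimizer by Theorem 2, and (2) then bounds the remaining weights. This proves (b). ∎
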